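# The Logarithmic Price of Unreliable AoI Forecasts in Robust Distributed Model-Predictive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hahn, Schoeffauer, Wunder, and Stursberg proposed a distributed predictive controller for linear subsystems with polytopic constraints. They established recursive feasibility and input-to-state *practical* stability, provided that the age of information (AoI) is bounded and never exceeds its forecast. This paper extends the controller so that neither condition is needed. Given an exact model, a terminal set for some design delay, and a feasible initial state, the extended controller stays feasible for all AoI sequences and all forecasts. Each subsystem is exponentially input-to-state stable, without offset, for every AoI sequence for which any controller can achieve this. With reliable forecasts, all constraints hold. Otherwise, the violation per unit of unexpected neighbor input is at most $O(\min\{q,\ln(pT)\})$ times the best peak-to-peak gain of any nonlinear controller that knows the entire AoI sequence in advance. Here, $p$ is the number of rows of the polyhedral norm measuring the violation, $T$ is a block length independent of the network, and $q$ bounds the number of late or out-of-bounds input samples per block. A family of plants with one neighbor shows that this order is optimal in the worst case.

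**Index Terms:** Age of information, distributed control, networked control systems, predictive control, robustness.

## I. Introduction

Vehicles, robots, and production units increasingly coordinate their motion over wireless links. When they share constraints, each local controller must allow for what its neighbors have done since their last message arrived. The necessary margin depends on the age of information (AoI).

Robust distributed model-predictive control (MPC) can provide this margin by disturbance feedback [1] designed for the largest possible delay [2]. Hahn et al. [3], [4] reduce the resulting conservatism with AoI forecasts supplied by a network controller. Theorems 5 and 7 of [4] state recursive feasibility and input-to-state practical stability (ISpS). Both need a known bound on the AoI, and forecasts that are never exceeded. One unexpected packet loss voids these guarantees. Moreover, the ISpS estimate contains an offset that remains when the neighbors are at rest.

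Hahn and Stursberg later treated uncertain AoI in a single loop [5], [6]. They assume known link probabilities and obtain chance constraints. Other predictive schemes keep hard constraints by bounding the number of consecutive losses [7], [8], or by using a local controller that measures the state directly [9]. Affine feedback can also be adapted to a prescribed set of loss patterns [10]. Without constraints, Mirkin [11] solves $H_2$ and $H_\infty$ problems for sampling instants that are unknown in advance. The value of previewing *disturbances* for constraint satisfaction is studied in [12]. These works do not determine how much a constrained controller loses because it cannot rely on knowing the future *AoI*.

This paper determines the worst-case order of that loss. It keeps the linear model, the terminal conditions, and the initial feasibility of [4], with compact constraint sets containing the origin. For an extended controller, it proves the following.

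1. Recursive feasibility holds for arbitrary forecasts and arbitrary, possibly unbounded, AoI sequences.
2. ISpS is strengthened to exponential input-to-state stability (ISS) of each subsystem. This holds for exactly those AoI sequences for which some controller with perfect forecasts achieves it.
3. Reliable forecasts give exact constraint satisfaction. Wrong forecasts cause a violation whose gain is within a factor $O(\min\{q,\ln(pT)\})$ of the optimal peak-to-peak gain under perfect forecasts. The order of this factor cannot be reduced uniformly over plants.

The comparison in item 3 includes all nonlinear controllers, which can outperform linear ones in peak-to-peak problems [13]. The proposed controller nevertheless solves only convex programs.

The construction borrows several ideas. Exponential weights and contraction constraints are classical [14], [15]. Missing inputs are guessed by adaptive gradient steps [16], interleaved as in delayed prediction [17]. Online learning of the uncertainty is used for static robust optimization in [18], and its connection to martingale decoupling is developed in [19]. High-power penalties, time blocks, and the halving adversary come from online load balancing [20]–[22]. A fictitious actuator is used as in [23]. The main technical contribution is Theorem 5, which compares a controller that does not know the arrival times of its data with every controller that does.

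Section II fixes the model, and Section III describes the network and the benchmark. Section IV constructs the controller and proves its properties. Section V gives the matching lower bound.

## II. Set-Up and Notation

*Set-up:* As in [4], the subsystems have decoupled linear dynamics and interact through constraints and costs. Fix one subsystem and omit its index. Its augmented model is

$$x_{k+1}=Ax_k+Bu_k+\sum_{j\in\mathcal N}E^jw^j_k, \tag{1}$$

where $u_k$ is its own input and $w_k^j$ is the input of neighbor $j$ from the finite set $\mathcal N$. For a platoon, $x_k$ consists of relative coordinates. The constraints are

$$z_k:=(x_k,u_k)\in\mathcal X\times\mathcal U,$$

and $\mathcal W^j$ is the input constraint set of neighbor $j$. All these sets are compact polytopes containing the origin. The controller knows (1) and $x_0$, and it learns about its neighbors only through the network.

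*Notation:* The Euclidean norm of a vector and the Frobenius norm of a matrix are written $|\cdot|$, and $|\cdot|_\infty$ is the maximum norm. Violations are measured by

$$\|x\|=|C_xx|_\infty,\qquad \|u\|=|C_uu|_\infty,\qquad \|z\|=\max\{\|x\|,\|u\|\}.$$

The matrices $C_x$ and $C_u$ may be any matrices of full column rank, for example the constraint matrices. Their total number of rows is $p$.

A pair $\mu=(j,m)$ with $m\ge0$ is called a *sample*, and $w_\mu=w^j_m$. Whenever $\mu$ occurs, $m$ denotes its generation time.

## III. Communication Network

No stochastic link model is imposed. In particular, the results hold for every realization of the Markov model in [4].

**Definition 1.** An *AoI sequence* consists of integers $a_k^j\ge1$ such that $a_0^j=1$ and $k-a_k^j$ is nondecreasing in $k$. At time $k$, the controller knows $w_m^j$ for all $m\le k-a_k^j$. The *arrival time* of a sample is

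$$r_\mu=\inf\{k: k-a_k^j\ge m\}\in\{m+1,m+2,\dots,\infty\}.$$

A delivered packet thus includes the inputs missed before, as required by the feedback laws in [4], [5].

At time $k$, the controller may receive forecasts $a^j_{t|k}\ge1$ for some $t>k$. Their values are arbitrary. Fix a *design delay* $\bar a\ge1$. The forecasts are *reliable* if always $a_t^j\le a^j_{t|k}$ and $a_t^j\le\bar a$. This is assumed in [4], but not here.

The *due time* of a sample is

$$\tau_{\mu|k}=\min\Big(\{m+\bar a\}\cup\{t:\ t-a^j_{t|s}\ge m\text{ for some }s\le k\}\Big).$$

It exceeds $m$ and is nonincreasing in $k$.

The neighbors also announce their plans. At time $k$, the controller holds a polytope $\mathcal W_{\mu|k}\subseteq\mathcal W^j$ and a nominal value $\bar w_{\mu|k}\in\mathcal W_{\mu|k}$. These sets are nested, $\mathcal W_{\mu|k+1}\subseteq\mathcal W_{\mu|k}$. Without an announcement, the set is $\mathcal W^j$ and the nominal value is $0$. The actual input need not lie in the announced set.

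A sample is *closed* at the first time $k\ge\min\{r_\mu,\tau_{\mu|k}\}$, and it is *open* before. On closing, put $\bar w_\mu=\bar w_{\mu|k}$ and define the *surrogate*

$$v_\mu=\begin{cases}\text{the point of }\mathcal W_{\mu|k}\text{ nearest to }w_\mu,& r_\mu=k,\\ \bar w_\mu,& r_\mu>k.\end{cases}$$

The *residual* $e_\mu=w_\mu-v_\mu$ becomes known at time $r_\mu$ and satisfies

$$|e_\mu|\le|w_\mu-\bar w_\mu|. \tag{2}$$

It vanishes if the sample arrives when due and respects its announcement.

**Definition 2.** For a given AoI sequence, a *clairvoyant controller* is a sequence of Borel maps that determine $u_t$ from $\{w_\mu:r_\mu\le t\}$. The maps may be chosen with knowledge of the entire AoI sequence. For a set $J$ of times, let

$$\gamma(J)=\inf\ \sup_{|w_\mu|\le1\ \forall\mu}\ \sup_{t\in J}\|z_t\|,$$

where $x_0=0$ and the infimum is over all clairvoyant controllers. The *clairvoyant gain* is $\gamma^\star=\gamma(\{0,1,\dots\})$.

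Thus $\gamma^\star$ is the best peak-to-peak gain against unannounced inputs under perfect forecasts. It is finite if $(A,B)$ is stabilizable and the AoI is bounded: apply a stabilizing gain to the state computed with the missing samples set to zero. For finite $J$, $\gamma(J)$ is always finite.

Replacing a controller $\pi(w)$ by $(\pi(w)-\pi(-w))/2$ does not increase the supremum. Hence only odd controllers need to be considered. An odd controller applies zero input as long as all received samples are zero.

## IV. Distributed Control System

The control law is

$$u_k=u_k^P+u_k^C. \tag{3}$$

The *predictive layer* $u^P$ controls a copy of (1) that starts in $x_0$ and is driven by the surrogates. The *correction layer* $u^C$ controls a copy that starts in $0$ and is driven by the residuals. By linearity, $z_k=z_k^P+z_k^C$.

### A. Predictive layer

Let $H\ge\bar a$ be the control horizon.

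**Assumption 3.** There are a gain $K$ and a polytope $\mathcal X_\xi\subseteq\mathcal X^{\bar a}$ containing the origin with the following properties. Under the law $u_t=Kx_{t-\bar a+1}$, and with $\xi_t=(x_{t-\bar a+1},\dots,x_t)$:

1. $\mathcal X_\xi$ is invariant for all $w^j_t\in\mathcal W^j$;
2. $u_t\in\mathcal U$ whenever $\xi_t\in\mathcal X_\xi$;
3. the system matrix $A_\xi$ of $\xi_t$ is Schur stable.

In the present set-up, these properties follow from Assumption 4 of [4], whose Lyapunov inequality with positive definite state weight implies item 3. Here, however, $\bar a$ need not bound the AoI. Item 3 implies that $(A,B)$ is stabilizable.

A *plan* at time $k$ is the disturbance feedback

$$u^P_t=\bar u_t+\sum_{\mu\text{ open},\ \tau_{\mu|k}\le t}L_{t\mu}v_\mu,\qquad k\le t<k+H, \tag{4}$$

continued by the terminal law for $t\ge k+H$. Open samples have $\tau_{\mu|k}>k$, so $u_k^P=\bar u_k$ can always be applied. As in [4], the plan must satisfy

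$$x_t^P\in\mathcal X,\quad u_t^P\in\mathcal U_{t|k}\quad(k\le t<k+H),\qquad \xi^P_{k+H}\in\mathcal X_\xi \tag{5}$$

for all values $v_\mu\in\mathcal W_{\mu|k}$ of the open samples.

The sets $\mathcal U_{t|k}$ are the subsystem's own announcements. After choosing a plan, it announces, for $k\le t<k+H$, the nominal input and a polytope $\mathcal U_{t|k+1}\subseteq\mathcal U_{t|k}$ containing all possible values of (4). Before the first announcement for time $t$, the set is $\mathcal U$.

For the given initial forecasts and neighbor announcements, let $\mathcal F$ be the set of $x_0$ for which (5) is solvable at $k=0$.

Two convex constraints are now added. Every plan yields an expansion

$$z_t^P=\bar z_t+\sum_{\mu\text{ open}}\Phi_{t\mu}v_\mu,\qquad t\ge k.$$

Choose $\beta<1$ larger than the spectral radius of $A_\xi$, and put $[y]_k=\big(\sum_{t\ge k}\beta^{2(k-t)}|y_t|^2\big)^{1/2}$. For a constant $\Gamma$, require

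$$[\bar z]_k\le\eta_k:=\Gamma\Big(\beta^k|x_0|+\sum_{\mu\text{ closed}}\beta^{k-m}|v_\mu|\Big),\qquad [\Phi_{\cdot\mu}]_k\le\Gamma\beta^{k-m}\quad(\mu\text{ open}). \tag{6}$$

For $m\ge k+H$, the response $\Phi_{\cdot\mu}$ is a shifted impulse response of the terminal loop. These conditions hold automatically for large $\Gamma$, so (6) amounts to finitely many convex quadratic constraints.

The layer minimizes the nominal quadratic cost of [4], or any other continuous convex cost, subject to (4)–(6). The feasible set is compact by (6).

**Theorem 4.** *Let Assumption 3 hold and let $\Gamma$ be sufficiently large. For every $x_0\in\mathcal F$, problem (4)–(6) is feasible at all times, for all AoI sequences, later forecasts, and neighbor inputs. Moreover, $z_k^P\in\mathcal X\times\mathcal U$ and*

$$|z_k^P|\le\Gamma\Big(\beta^k|x_0|+\sum_{\mu:\,m<k}\beta^{k-m}|v_\mu|\Big). \tag{7}$$

*Proof.* At $k=0$, it suffices to impose (5) at the vertices of finitely many polytopes. This gives linear inequalities in $(x_0,\bar u,L)$, so $\mathcal F\subseteq\mathcal X$ is a polytope. For $x_0=0$, the terminal law started from $\xi_0=0$ is a solution with $\bar z=0$. Fix also one solution for each vertex of $\mathcal F$.

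Near the origin, $\mathcal F$ coincides with a cone. Hence there is a constant $c_0$ such that each $x_0\in\mathcal F$ equals $\theta x'$ with $x'\in\mathcal F$ and $0\le\theta\le\min\{1,c_0|x_0|\}$. Combine the vertex solutions into a solution for $x'$. Give it the weight $\theta$, and give the terminal solution the weight $1-\theta$. The result satisfies (5). It also satisfies (6) once $\Gamma$ exceeds a constant independent of $x_0$.

Now take the plan chosen at time $k$. Insert the surrogates of the samples closed at $k+1$ and leave the policy otherwise unchanged. The result has the form (4), because due times do not increase. This includes the input at time $k+H$, which depends only on samples with $m+\bar a\le k+H$.

The inserted values lie in $\mathcal W_{\mu|k}$, and the remaining sets have not grown. Together with the choice of $\mathcal U_{t|k+1}$ and Assumption 3, this gives (5) at time $k+1$.

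Since $[y]_{k+1}\le\beta[y]_k$, the second part of (6) is preserved. The new offset $\bar z'$ satisfies

$$[\bar z']_{k+1}\le\beta\eta_k+\Gamma\sum_{\mu\text{ closed at }k+1}\beta^{k+1-m}|v_\mu|=\eta_{k+1}.$$

Feasibility follows by induction.

Every open sample eventually receives a surrogate in $\mathcal W_{\mu|k}$, so (5) gives $z_k^P\in\mathcal X\times\mathcal U$. Finally, (7) follows from (6), since $|y_k|\le[y]_k$ and $\Phi_{k\mu}=0$ for $m\ge k$. ∎

In particular, the added constraints do not reduce the set of feasible initial states.

### B. Control with unknown arrival times

The correction layer rests on a finite-horizon problem. Decisions $\mathbf u_1,\dots,\mathbf u_n$ are made in order, with the aim of keeping

$$y=\sum_\mu G_\mu\omega_\mu+\sum_{t=1}^nF_t\mathbf u_t\in\mathbb R^M \tag{8}$$

small. There are finitely many samples, the matrices are known, $M\ge3$, and $|\omega_\mu|\le1$. The value $\omega_\mu$ is revealed just before decision $\rho_\mu\in\{1,\dots,n\}$. The step $\rho_\mu$ is not known beforehand.

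Put $\nu=\ln M$. Initialize a prediction $\zeta_0=0\in\mathbb R^M$, running maxima $b_0=0\in\mathbb R^M$, and guesses $\hat\omega_{\mu,0}=\hat\omega_{\mu,1}=0$. At step $t$, solve

$$\min_{\mathbf u'_t,\dots,\mathbf u'_n}\ \sum_{i=1}^M\int_{\zeta_{t-1,i}}^{\zeta_i}(\zeta_i-s)\max\{b_{t-1,i},|s|\}^\nu\,ds, \tag{9}$$

where

$$\zeta=\sum_{\rho_\mu\le t}G_\mu\omega_\mu+\sum_{\rho_\mu>t}G_\mu\hat\omega_{\mu,t}+\sum_{s<t}F_s\mathbf u_s+\sum_{s\ge t}F_s\mathbf u'_s.$$

The objective is convex and coercive in $\zeta$, so a minimizer exists. Apply $\mathbf u_t=\mathbf u_t'$, call the optimal prediction $\zeta_t$, and set

$$b_{t,i}=\max\{b_{t-1,i},|\zeta_{t,i}|\},\qquad \lambda_{t,i}=\int_{\zeta_{t-1,i}}^{\zeta_{t,i}}\max\{b_{t-1,i},|s|\}^\nu\,ds. \tag{10}$$

For each $\mu$ with $\rho_\mu\ge t$, put $g_{\mu,t}=G_\mu^\top\lambda_t$ and update

$$\hat\omega_{\mu,t+1}=\Pi\Big(\hat\omega_{\mu,t-1}+\frac{\sqrt2\,g_{\mu,t}}{S_{\mu,t}}\Big),\qquad S_{\mu,t}^2=|g_{\mu,t}|^2+|g_{\mu,t-2}|^2+\cdots. \tag{11}$$

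Here $\Pi$ is the projection onto the Euclidean unit ball, and $0/0=0$.

Rows that have been large become expensive to move in (9), while (11) pushes the guesses in harmful directions.

**Theorem 5.** *Fix the steps $\rho_\mu$. Suppose that some Borel rule, chosen with knowledge of all $\rho_\mu$, determines each $\mathbf u_t$ from $\{\omega_\mu:\rho_\mu\le t\}$ and guarantees $|y|_\infty\le\gamma$ for all $|\omega_\mu|\le1$. Then (9)–(11), which use neither $\gamma$ nor future arrival steps, guarantee*

$$|y|_\infty\le11(3+\ln M)\,\gamma.$$

*Proof.* Fix a run of the algorithm, and note that $y=\zeta_n$. Define

$$\Psi=\sum_{t=1}^n\lambda_t^\top(y-\zeta_{t-1}),\qquad S_\mu^2=\sum_{t\le\rho_\mu}|g_{\mu,t}|^2,\qquad \sigma_i^2=\sum_{t=1}^n\lambda_{t,i}^2.$$

The vector $\lambda_t$ is the gradient of the objective (9) with respect to $\zeta$ at the optimum. Hence

$$\lambda_t^\top F_s=0\qquad\text{for }s\ge t. \tag{12}$$

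*Step 1: the error of the guesses.* The vector $y-\zeta_{t-1}$ equals $\sum_{\rho_\mu\ge t}G_\mu(\omega_\mu-\hat\omega_{\mu,t-1})$ plus vectors in the ranges of $F_t,\dots,F_n$. By (12),

$$\Psi=\sum_\mu\sum_{t\le\rho_\mu}g_{\mu,t}^\top(\omega_\mu-\hat\omega_{\mu,t-1}).$$

Omit the index $\mu$. Terms with $S_t=0$ vanish. For the others, nonexpansiveness of $\Pi$ gives

$$g_t^\top(\omega-\hat\omega_{t-1})\le\frac{S_t}{2\sqrt2}\Big(|\omega-\hat\omega_{t-1}|^2-|\omega-\hat\omega_{t+1}|^2\Big)+\frac{|g_t|^2}{\sqrt2\,S_t}.$$

Sum over the steps of one parity, and let $S$ be the last value of $S_t$ among them. Along these steps, $S_t$ is nondecreasing, the squared distances are at most $4$, and $\sum|g_t|^2/S_t\le2S$. The sum is therefore at most $2\sqrt2\,S$. Adding both parities and using Cauchy–Schwarz yields

$$\Psi\le4\sum_\mu S_\mu. \tag{13}$$

*Step 2: testing the comparison rule.* The vectors $\lambda_t$ of the fixed run are deterministic. Let $\epsilon_1,\dots,\epsilon_n$ be independent standard Gaussian variables, and define

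$$X_\mu=\sum_{t\le\rho_\mu}\epsilon_tg_{\mu,t},\qquad \omega_\mu^*=X_\mu/|X_\mu|.$$

Apply the comparison rule to $\omega^*$, and denote its decisions and output by $\mathbf u_t^*$ and $y^*$. Since $\omega_\mu^*$ depends only on $\epsilon_1,\dots,\epsilon_{\rho_\mu}$, the decision $\mathbf u_s^*$ depends only on $\epsilon_1,\dots,\epsilon_s$. By (12), the bounded random variable

$$\lambda_t^\top y^*-\sum_{\rho_\mu\ge t}g_{\mu,t}^\top\omega_\mu^*$$

is then a function of $\epsilon_1,\dots,\epsilon_{t-1}$. Multiply it by $\epsilon_t$, take expectations, and sum over $t$. This gives

$$\sum_\mu\mathbb E|X_\mu|=\mathbb E\Big[\Big(\sum_t\epsilon_t\lambda_t\Big)^{\!\top}y^*\Big]\le\gamma\sqrt{2/\pi}\,\sum_i\sigma_i.$$

Diagonalizing the covariance shows that $|X_\mu|$ has the law of $S_\mu(\sum_l\kappa_lN_l^2)^{1/2}$. Here the $N_l$ are standard Gaussian, $\kappa_l\ge0$, and $\sum_l\kappa_l=1$. Concavity of the square root gives $\mathbb E|X_\mu|\ge\sqrt{2/\pi}\,S_\mu$. With (13),

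$$\Psi\le4\gamma\sum_i\sigma_i. \tag{14}$$

*Step 3: a lower bound for each row.* Fix a row, omit its index, and put $\bar b=b_n$. Rows with $\bar b=0$ contribute nothing to (14) and are discarded.

Interpolate $\zeta_0,\dots,\zeta_n$ linearly to a path $\zeta(\theta)$ on $[0,n]$. Let $b(\theta)$ be the running maximum of $|\zeta(\theta)|$. On $[t-1,t]$, it equals $\max\{b_{t-1},|\zeta(\theta)|\}$, so $\lambda_t=\int_{t-1}^tb^\nu d\zeta$. The contribution of the row to $\Psi$ is thus

$$\int_0^n(y-\zeta)\,b^\nu d\zeta+\sum_{t=1}^n\int_{t-1}^t(\zeta-\zeta_{t-1})\,b^\nu d\zeta. \tag{15}$$

Since $b(0)=0$ and $\zeta(n)=y$, integration by parts turns the first term into $\frac12\int_0^n(y-\zeta)^2d(b^\nu)$. The function $b$ increases only where $|\zeta|=b$. Hence this term is at least

$$\frac12\int_0^{\bar b}(|y|-s)^2\,\nu s^{\nu-1}ds\ \ge\ \frac{\nu\,\bar b^{\nu+2}}{2(\nu+1)^2(\nu+2)}.$$

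The last step uses that the density $\nu s^{\nu-1}$ on $[0,1]$ has variance $\nu/((\nu+1)^2(\nu+2))$.

For the remaining terms, put $f(\theta)=|\int_{t-1}^\theta b^\nu d\zeta|$. The path $\zeta$ is monotone on $[t-1,t]$, and $f\le\bar b^\nu|\zeta-\zeta_{t-1}|$. The $t$-th summand in (15) therefore equals

$$\int_{t-1}^t|\zeta-\zeta_{t-1}|\,df\ \ge\ \bar b^{-\nu}\int_{t-1}^tf\,df=\frac{\lambda_t^2}{2\bar b^\nu}.$$

For $\nu\ge1$, one has $(\nu+1)^2(\nu+2)/\nu\le(\nu+3)^2$. Summing over the rows gives

$$\Psi\ge\sum_i\Big(\frac{\bar b_i^{\nu+2}}{2(\nu+3)^2}+\frac{\sigma_i^2}{2\bar b_i^\nu}\Big). \tag{16}$$

*Step 4: conclusion.* Insert $4\gamma\sigma_i\le\sigma_i^2/(2\bar b_i^\nu)+8\gamma^2\bar b_i^\nu$ into (14) and compare with (16). The terms containing $\sigma_i$ cancel. With Hölder's inequality,

$$\sum_i\bar b_i^{\nu+2}\le16\gamma^2(\nu+3)^2\sum_i\bar b_i^\nu\le16\gamma^2(\nu+3)^2M^{\frac2{\nu+2}}\Big(\sum_i\bar b_i^{\nu+2}\Big)^{\frac\nu{\nu+2}}.$$

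Consequently, $|y|_\infty\le\max_i\bar b_i\le4\gamma(\nu+3)M^{1/(\nu+2)}\le11(3+\ln M)\gamma$. ∎

### C. Correction layer

Choose $K_0$ such that $A_0=A+BK_0$ is Schur stable. Let $\alpha_s$ be the norm of the map $x\mapsto(A_0^sx,K_0A_0^sx)$ induced by $\|\cdot\|$. Choose an integer $T$ with

$$\sum_{s\ge0}2^{s/T}\alpha_s\le T,\qquad\text{and put}\quad\Lambda=11\big(3+\ln(3pT)\big). \tag{17}$$

Such a $T$ exists because $\alpha_s$ decays exponentially. It does not depend on the network.

Divide time into blocks $I_\ell=\{\ell T,\dots,(\ell+1)T-1\}$. The samples underway during block $\ell$ form the finite set

$$\mathcal D_\ell=\{\mu:\ m<(\ell+1)T,\ r_\mu\ge\ell T\},$$

which is known at time $\ell T$. For the analysis, define:

- $q_\ell$, the number of nonzero residuals in $\mathcal D_\ell$;
- $R_\ell$, the largest norm $|e_\mu|$ in $\mathcal D_\ell$;
- $\gamma_\ell=\gamma(\{\ell T,\dots,(\ell+2)T\})\le\gamma^\star$.

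Set

$$\varepsilon_\ell=\min\{q_\ell,\Lambda\}\,\gamma_\ell R_\ell,\qquad \Delta_k=15\max_{h\le\ell}2^{h-\ell}\varepsilon_h\quad(k\in I_\ell). \tag{18}$$

Block $\ell$ controls the auxiliary system

$$x^\ell_{t+1}=Ax^\ell_t+Bu^\ell_t+\sum_{j:\,(j,t)\in\mathcal D_\ell}E^j\omega^j_t-d^\ell_t,\qquad x_0^\ell=0. \tag{19}$$

The input $u^\ell$ vanishes outside $I_\ell\cup I_{\ell+1}$. The fictitious input $d^\ell$ vanishes outside $I_{\ell+1}$, and its last value is fixed by requiring $x^\ell_{(\ell+2)T}=0$. The data are $\omega_\mu=e_\mu$ if $r_\mu\in I_\ell$, and $\omega_\mu=0$ otherwise. They are known at time $\rho_\mu=\min\{r_\mu,(\ell+1)T\}$.

Let $y^\ell$ stack $C_xx_t^\ell$ and $C_uu_t^\ell$ for $t\in I_\ell\cup I_{\ell+1}$, and $TC_xd_t^\ell$ for $t\in I_{\ell+1}$. After elimination of the last value of $d^\ell$, this is a problem of the form (8) with $2T$ steps and $3\le M\le3pT$. Its decisions are the sum of two parts.

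1. Consider the first $\lfloor\Lambda\rfloor$ times $t\in I_\ell$ at which nonzero residuals arrive. At each, a linear program minimizes $|y^\ell|_\infty$ for the residuals arriving at $t$ alone, using decisions from $t$ on.
2. Let $\hat R_t$ be the largest norm among the remaining residuals that have arrived in this block up to time $t$, or $0$ if there are none. Whenever $\hat R_t>\hat R_{t-1}$, an instance of (9)–(11) is started, and its decisions are weighted by $\hat R_t-\hat R_{t-1}$. It receives $e_\mu/\hat R_{r_\mu}$ for the remaining samples with $t\le r_\mu<(\ell+1)T$, and zero for all others.

Starting an instance at time $t$ is legitimate. Before $t$, it would have seen only zeros and produced only zeros.

The fictitious inputs are handed to a linear loop. For $k\in I_\ell$,

$$u_k^C=u_k^\ell+u_k^{\ell-1}+K_0\chi_k,\qquad \chi_{k+1}=A_0\chi_k+d_k^{\ell-1},\qquad\chi_0=0, \tag{20}$$

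where quantities with index $-1$ are zero. Each time-step needs at most one linear program and $2T$ problems of the form (9).

**Lemma 6.** *If $(A,B)$ is stabilizable, then $\|z_k^C\|\le\Delta_k$ for every AoI sequence, every sequence of residuals, and all $k$.*

*Proof.* Let $\gamma>\gamma_\ell$, and take an odd clairvoyant controller that achieves $\gamma$ on $\{\ell T,\dots,(\ell+2)T\}$. Feed it with arbitrary $|\omega_\mu|\le1$ on $\mathcal D_\ell$ and with zero elsewhere. Its trajectory $(x^*,u^*)$ has $u_t^*=0$ for $t<\ell T$. For $t\le(\ell+2)T$, put

$$\theta_t=\min\{1,\ \ell+2-t/T\},\qquad x_t^\ell=\theta_tx_t^*,\qquad u_t^\ell=\theta_tu_t^*,$$

and put $d_t^\ell=x^*_{t+1}/T$ for $t\in I_{\ell+1}$.

No sample of $\mathcal D_\ell$ is generated in $I_{\ell+1}$, so these signals solve (19) and end in zero. They use only revealed data, because $\rho_\mu\le r_\mu$ and all data are revealed by time $(\ell+1)T$. They also satisfy $|y^\ell|_\infty\le\gamma$. Hence the hypothesis of Theorem 5 holds for every $\gamma>\gamma_\ell$.

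Apply the same rule to the residuals of a single arrival time, divided by $R_\ell$. Its decisions vanish before that time. Each linear program in part 1 therefore has value at most $\gamma_\ell R_\ell$.

In part 2, the weights of the instances receiving sample $\mu$ add up to $\hat R_{r_\mu}$, so their superposition responds to $e_\mu$. All weights together add up to at most $R_\ell$. By Theorem 5, part 2 contributes at most $\Lambda\gamma_\ell R_\ell$. It is used only if $q_\ell>\Lambda$. Thus

$$|y^\ell|_\infty\le2\varepsilon_\ell. \tag{21}$$

Now let $k\in I_\ell$ and $\bar\varepsilon=\max_{h\le\ell}2^{h-\ell}\varepsilon_h$. Adding (19) over the blocks $h\le\ell$ and using (20) gives

$$x_k^C=x_k^\ell+x_k^{\ell-1}+\chi_k+\tilde x_k.$$

Here $\tilde x_k$ is the uncontrolled response to the residuals with $m<k$ and $r_\mu\ge(\ell+1)T$. These belong to $\mathcal D_\ell$, and an odd controller fed with them alone applies zero input up to time $k$. Hence $\|\tilde x_k\|\le\gamma_\ell R_\ell\le\varepsilon_\ell$.

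For $t\in I_{h+1}$ with $t<k$, the lag $s=k-1-t$ is at least $(\ell-h-2)T$. By (21),

$$\|d_t^h\|\le2\varepsilon_h/T\le8\bar\varepsilon\,2^{s/T}/T.$$

With (17), this gives $\|(\chi_k,K_0\chi_k)\|\le8\bar\varepsilon$. Altogether,

$$\|z_k^C\|\le2\varepsilon_\ell+2\varepsilon_{\ell-1}+8\bar\varepsilon+\varepsilon_\ell\le15\bar\varepsilon.\qquad∎$$

### D. Stability and constraint satisfaction

**Definition 7.** For a given AoI sequence, the controlled subsystem is *exponentially ISS* if there are constants $c_1,c_2$ and $\beta\in(0,1)$ such that

$$\|z_k\|\le c_1\beta^k|x_0|+c_2\sup_{\mu:\,m<k}\max\{|w_\mu|,|\bar w_\mu|\}$$

for all $k$, all $x_0\in\mathcal F$, and all inputs and later announcements of the neighbors.

In contrast to ISpS, no additive constant is allowed.

**Theorem 8.** *Let Assumption 3 hold, let $x_0\in\mathcal F$, and choose $\Gamma$ as in Theorem 4. For every AoI sequence, all forecasts, and all neighbor inputs, the law (3) is defined at all times and has the following properties.*

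1. *The distance of $z_k$ from $\mathcal X\times\mathcal U$ in the norm $\|\cdot\|$ is at most $\Delta_k$ from (18). In particular, if $\gamma^\star<\infty$ and all $q_\ell\le q$, it is at most*
$$15\min\{q,\ 11(3+\ln(3pT))\}\ \gamma^\star\sup_{\mu:\,m<k}|e_\mu|. \tag{22}$$
2. *With a constant $c$ depending only on $C_x$ and $C_u$,*
$$\|z_k\|\le c\,\Gamma\Big(\beta^k|x_0|+\sum_{\mu:\,m<k}\beta^{k-m}|v_\mu|\Big)+\Delta_k.$$
3. *If $\gamma^\star<\infty$, the subsystem is exponentially ISS. If $\gamma^\star=\infty$, no causal Borel controller makes it so, even with perfect forecasts.*
4. *If all subsystems meet the hypotheses and use (3), and all forecasts are reliable, then all residuals vanish. All constraints then hold exactly, and every subsystem is exponentially ISS.*

*Proof.* The predictive layer is feasible by Theorem 4, and the problems of the correction layer always have solutions. Since $z_k=z_k^P+z_k^C$, the bounds involving $\Delta_k$ follow from Theorem 4 and Lemma 6.

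The value $z_k^C$ does not depend on residuals with $m\ge k$. Setting these to zero in Lemma 6 bounds $\|z_k^C\|$ by (22), where $q=\infty$ is allowed. This proves items 1 and 2.

If $\gamma^\star<\infty$, combine this bound with (2), (7), and $|v_\mu|\le|w_\mu|+|e_\mu|$. Summing the geometric series gives Definition 7. Conversely, suppose that some controller satisfies Definition 7. Take $x_0=0$, and fix the forecasts and announcements independently of $w$. The nominal values are bounded, so the controller keeps $z_k$ uniformly bounded for $|w_\mu|\le1$. It is admissible in Definition 2, and hence $\gamma^\star<\infty$.

For item 4, reliability gives $r_\mu\le\tau_{\mu|k}$, so every sample is closed on arrival. Suppose that all correction inputs in the network vanish before time $k$. Then all inputs generated before $k$ respect their announcements, and their residuals are zero. The correction inputs at time $k$ therefore vanish as well. By induction, $e=0$ and $z=z^P$, and Theorem 4 completes the proof. ∎

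Item 4 is the situation of [4], with ISS in place of ISpS. By (18), the bound on the violation halves with every block in which no nonzero residual is underway. If a bound on (22) is known, designing the predictive layer for constraints tightened by that amount gives exact satisfaction of the original constraints.

For symmetric constraints, the correction layer also gives a guarantee on its own.

**Corollary 9.** *Let $(A,B)$ be stabilizable, $x_0=0$, and $\mathcal X\times\mathcal U=\{z:\|z\|\le1\}$. Suppose that, for the realized AoI sequence, some clairvoyant controller satisfies the constraints for all $|w_\mu|\le W$, where $W>0$. Then the correction layer with $e_\mu=w_\mu$ satisfies them for all $|w_\mu|\le W/(15\Lambda)$. It needs no forecasts, no terminal set, and no bound on the AoI.*

*Proof.* Scaling gives $\gamma^\star\le1/W$. Apply Lemma 6. ∎

## V. Worst-Case Example

The following example has the structure considered in [4]: two dynamically decoupled subsystems with scalar inputs and coupled state constraints.

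**Theorem 10.** *For every integer $D\ge2$, there is a plant (1) with one neighbor, $\mathcal W=[-1,1]$, $x_0=0$, and constraints $\|z\|\le3$. It satisfies Assumption 3 with $\bar a=1$, and (17) with $\ln(pT)=O(D)$. There is also a family of AoI sequences, each with $D$ isolated packet losses and ages at most $2$, such that:*

1. *for each sequence, a clairvoyant controller satisfies the constraints for all $|w_m|\le1$, so $\gamma^\star\le3$;*
2. *every deterministic controller that receives no announcements and knows the AoI at most $2^D$ steps ahead reaches $\|x_k\|\ge D$ for some sequence in the family, some inputs $|w_m|\le1$, and some $k$.*

*Proof.* *The plant.* Put $N=2^D$ and $L=2N^3$. Consider the binary tree with inner nodes $i=1,\dots,N-1$, children $2i$ and $2i+1$, and leaves $f=N,\dots,2N-1$. Let $h_i(f)$ be $1$ if $f$ is in the subtree rooted at $2i$, $-1$ if it is in the subtree rooted at $2i+1$, and $0$ otherwise.

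Assign to the inner node $i$ the time $m_i=2Ni^2+i\le L-2$. Then

$$m_{i'}-m_i=(i'-i)\big(2N(i+i')+1\big).$$

A nonzero difference determines $i'-i$ by reduction modulo $2N$, and then determines $i+i'$. Each nonzero difference thus occurs for at most one ordered pair, and its modulus exceeds $N$.

Both subsystems are delay lines, so that

$$x_k=(u_{k-1},\dots,u_{k-L},w_{k-1},\dots,w_{k-L}),$$

with zeros at negative times. Put $\psi_m=w_m+u_{m+1}$ and

$$\phi_f(x_k)=\sum_{i=1}^{N-1}h_i(f)\,\psi_{k-L+m_i}.$$

Define $\|x\|=\max\{|x|_\infty,\max_f|\phi_f(x)|\}$ and $\|u\|=|u|$. Then $p=2L+N+1$.

The law $u_k=-w_{k-1}$ gives a nilpotent closed loop. Started at the origin, it keeps $\psi=0$ and $\|z\|\le1$. Its reachable set is a polytope satisfying Assumption 3 with $\bar a=1$.

For $K_0=0$, one has $\alpha_s\le2D$ for $s<L$ and $\alpha_s=0$ otherwise. Hence $T=4DL$ satisfies (17), and $\ln(pT)=O(D)$.

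*The AoI sequences.* For a path $i_1=1,i_2,\dots,i_{D+1}$ from the root to a leaf, let $a_k=2$ at the times $k=m_{i_t}+1$, $t=1,\dots,D$. Let $a_k=1$ otherwise. Put $\varsigma_t=1$ if $i_{t+1}=2i_t$, and $\varsigma_t=-1$ otherwise.

*Item 1.* Put $W_t=\varsigma_tw_{m_{i_t}}$ and $W_0=0$. A clairvoyant controller can fix a path that generates the given sequence. It applies

$$u_{m_{i_t}+1}=-\varsigma_tW_{t-1},\qquad t=1,\dots,D,$$

and $u_k=-w_{k-1}$ at all other times. This uses only received data. It gives $\varsigma_t\psi_{m_{i_t}}=W_t-W_{t-1}$, while all other $\psi_m$ vanish.

For $k\ne L$, at most one term of $\phi_f(x_k)$ is nonzero, so $|\phi_f(x_k)|\le2$. For $k=L$, let $i_t$ be the last inner node of the path that is an ancestor of $f$. The sum telescopes to

$$\phi_f(x_L)=W_{t-1}\pm(W_t-W_{t-1}),$$

which has modulus at most $3$. All inputs have modulus at most $1$, so $\|z_k\|\le3$.

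*Item 2.* Set $w_m=0$ off the path, and construct the path step by step. Suppose that $i_1,\dots,i_t$ and the earlier inputs are fixed. Then $u_{m_{i_t}+1}$ is determined: the sample $w_{m_{i_t}}$ has not arrived, and any further loss lies more than $N$ steps ahead.

Choose both $w_{m_{i_t}}$ and $\varsigma_t$ equal to the sign of $u_{m_{i_t}+1}$, taking $+1$ at zero. This fixes $i_{t+1}$ and gives $\varsigma_t\psi_{m_{i_t}}\ge1$. For the final leaf $f=i_{D+1}$, it follows that $\phi_f(x_L)\ge D$. ∎

With the constant forecast $1$, this construction has exactly $D$ nonzero residuals, each of modulus $1$. Theorem 8 bounds the violation by $45D$, while no deterministic controller can guarantee less than $D-3$. Since $\ln(pT)=O(D)$, neither argument of the minimum in (22) can be replaced by a function of smaller order. Scaling the inputs gives the same conclusion for the factor in Corollary 9.

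## VI. Conclusions

For linear subsystems with the terminal and initial conditions stated above, recursive feasibility does not require reliable AoI forecasts. Exponential ISS holds whenever the realized AoI sequence permits it at all. The gain from unexpected inputs to constraint violations stays within a logarithmic factor of the best peak-to-peak gain under perfect forecasts, and some plants force a factor of this order.

As in [4], the stability statement concerns each subsystem with its neighbors' inputs as external signals. Stability of a cyclic interconnection would need a further condition, such as a small-gain bound. The model and the solutions of the convex programs are assumed exact, and the numerical constants have not been optimized. The lower bound uses plants with many constraints, so it remains open whether $\ln(pT)$ can be replaced by $\ln p$.
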